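# Robust Hypercube Packing When Migration Is Not Measured by Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berndt, Dreismann, Grage, Jansen and Knof showed that dynamic Hypercube Packing admits asymptotic competitive ratio $1+\epsilon$ with bounded amortized migration if the size of an item is its volume. They mention the side length as another possible size. We ask how the best ratio of a deterministic algorithm depends on this choice. In every fixed dimension $d$, only two values occur among all doubling size functions $f$ of the side length $s$. The best ratio is $1$ if $f(s)=O(s^d)$, and otherwise it is a constant $\rho_d$ that does not depend on $f$. For squares we determine this constant exactly: $\rho_2\approx1.4519$. It is thus the optimal ratio for dynamic Square Packing both under side-length migration and with a constant amortized number of moves per update. If moves inside a bin are free, we obtain the exact constant in every dimension. Charging for such moves makes the constant strictly larger if and only if $d\ge3$.

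## 1 Introduction

A packing algorithm that faces departures has to move items from time to time. The *migration factor* limits how much it may move. Every item has a size, and the total size of the moved items may be at most a fixed multiple of the total size of the arrivals and departures. For geometric items, the meaning of "size" is a modelling decision.

Berndt et al. [5] use the volume. Their framework gives a $(1+\epsilon)$-competitive algorithm with amortized migration factor $O(1/\epsilon)$ for packing hypercubes of fixed dimension into unit bins. When introducing the model, they name the side length of a hypercube as an alternative size. However, their analysis needs the optimum to be at least the total size, which fails for the side length when $d\ge2$.

In this paper, we ask what happens for the side length and for other notions of size. If moving a square costs its side length, a bin of tiny squares can be arbitrarily more expensive to repack than a bin of large ones. The tiny squares are then effectively frozen while large squares come and go, and the algorithm must decide in advance which holes to leave between them. In one dimension, a hole is described by its length. In higher dimensions its shape matters, as a set of items need not fit into a hole of the same volume. We show that this difficulty costs nothing in the plane, but does cost something from dimension three on.

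### 1.1 Related Works

Migration factors go back to Sanders, Sivadasan and Skutella [13]. The following works are closest to ours.

- For one-dimensional Bin Packing with a constant number of moves per update, Ivković and Lloyd [10] proved a lower bound of $4/3$. Balogh et al. [2] raised it to about $1.3871$, and Feldkord et al. [8] gave matching algorithms. We take two ideas from these works: the adversary inserts and removes large items on top of tiny ones, and the algorithm packs tiny items according to a fixed profile of holes. Their analysis can glue the large items of a bin into one item of the same length, which has no analogue for squares. The work [8] also treats costs equal to the length and arbitrary individual costs.
- For hypercubes with volume as size, Epstein and Levin [6] obtained ratio $1+\epsilon$ without departures and with worst-case migration. The result of [5] allows departures and is amortized.
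- Without migration, online Square Packing has ratio above $1.75$ even if nothing departs [1]. Epstein and Levy [7] and Mini et al. [12] study departing squares that may be rearranged inside a bin but never change bins. They compare with the peak optimum, whereas we compare with the current one.
- Bender et al. [4] maintain intervals on a line for monotone subadditive moving costs, using one buffered region per class of items. Our Lemma 5 is a variant for known but arbitrary costs. Ordering small items by cost per volume also appears in [8].

We know of no earlier tight bound in dimension $d\ge2$ for the side length or for the number of moves.

### 1.2 Our Results

Let an item of side $s$ have size $f(s)>0$. We call $f$ *doubling* if there is a constant $c_f$ with $f(s)\le c_ff(s')$ whenever $1/2\le s/s'\le2$. Every power $s^p$ is doubling. Let $R_d(f)$ be the infimum of the asymptotic competitive ratios of deterministic algorithms with a finite amortized migration factor.

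Put $q=1-2^{-d}$, and let $\alpha_d>1$ be the solution of
$$(\alpha-1)\Big(\frac1q+\ln\frac{q\alpha}{\alpha-1}\Big)=1.\tag{1}$$
The left side increases with $\alpha$, tends to $0$ as $\alpha\to1$, and exceeds $1$ at $3/2$. Hence $\alpha_d$ is unique and below $3/2$. We have $\alpha_1\approx1.3871$, $\alpha_2\approx1.4519$ and $\alpha_3\approx1.4630$, and the limit is about $1.4659$.

**Theorem 1.** *Let $d\ge1$ be fixed and let $f$ be doubling.*

1. *If $f(s)/s^d$ is bounded, then $R_d(f)=1$.*
2. *Otherwise $R_d(f)=\rho_d$, where $\rho_d$ depends only on $d$. We have $\rho_1=\alpha_1$, $\rho_2=\alpha_2$, and $\alpha_d<\rho_d\le2$ for all $d\ge3$.*
3. *If only moves between different bins are charged, the two values are $1$ and $\alpha_d$ for every $d$.*

For fixed $d$ and $\epsilon$, our algorithms come within $\epsilon$ of these values. They run in polynomial time if $f$ can be evaluated in polynomial time. For squares, the migration factor is $O(\epsilon^{-3})$ for the side length and $O(\epsilon^{-5})$ for the number of moves. For $d\ge3$ we characterize $\rho_d$ by a min-max formula, but we do not determine its numerical value.

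## 2 Hypercube Packing with General Sizes: A Framework

### 2.1 Preliminaries

An *item* is a $d$-dimensional cube with a rational side in $(0,1]$. Items are packed axis-parallel and with disjoint interiors into bins $[0,1]^d$. At each time $t$, one item arrives or departs, and $I_t$ is the set of present items. An algorithm is *$\rho$-competitive* if it always has at most $\rho\operatorname{opt}(I_t)+c$ non-empty bins, for a constant $c$. We write $\operatorname{vol}$ both for Lebesgue measure and for the total volume of a set of items. A *configuration* is a finite multiset of items that fits into one bin.

**Migration.** An item migrates if its bin or its position changes. An algorithm has *migration factor* $\mu$ if, on every prefix of the input, the total size of all migrations is at most $\mu$ times the total size of all arrivals and departures. Sizes are measured by a doubling function $f$. Note that $f(s)/s^d$ lies between two positive constants on every interval $[\eta,1]$ with $\eta>0$.

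Throughout, $\epsilon$ is sufficiently small and $1/\epsilon$ is an integer. Constants in $O(\cdot)$ depend only on $d$ and $c_f$. Constants in $O_\epsilon(\cdot)$ may depend on anything except the input. We use three known results.

- **(F1)** There is an online algorithm without migration that packs items of total volume $V$ into $O(V)+O(1)$ bins. One can take $\mathsf A_{d\text{-hyper}}$ from [5], or Next Fit if $d=1$.
- **(F2)** A set $I$ of items can be packed into $(1+\epsilon)\operatorname{opt}(I)+O_\epsilon(1)$ bins in polynomial time [3].
- **(F3)** Items of total volume at most $2^{1-d}$ fit into one bin [11].

### 2.2 Layouts

A configuration *fits around* a measurable set $K\subseteq[0,1]^d$ if it has a packing in one bin that meets $K$ in a null set. A *weighting* $w$ gives every side length a non-negative weight such that $w(C)\le1$ for all configurations $C$. For a weighting $w$, let
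$$W(K)=\sup\{w(C): C\text{ fits around }K\}.$$

**Definition 2.** A *layout* is a finite list of measurable sets $K_i\subseteq[0,1]^d$ with *masses* $m_i>0$ such that $\sum_im_i\operatorname{vol}(K_i)=1$. Its *loss* under $w$ is $\ell(w)=\sum_im_i(1-W(K_i))$. Its *ratio* is
$$\sup_{w,C}\ \big[\,w(C)+(1-\operatorname{vol}(C))\,\ell(w)\,\big],\tag{2}$$
taken over all weightings and configurations. We define $\rho_d$ as the infimum of the ratios of all layouts.

A layout stores each unit of volume of tiny items in $m_i$ bins of *type* $i$, where they occupy $K_i$. Expression (2) is the price of one bin of an optimal solution that holds $C$ and is otherwise filled with tiny items.

Taking $w=0$ and $C=\emptyset$ shows that the total mass $m=\sum_im_i\ge1$ is at most the ratio. The layout consisting of one full bin shows $\rho_d\le2$.

**Theorem 3.** *Let $f$ be doubling. Then $R_d(f)=1$ if $f(s)/s^d$ is bounded, and $R_d(f)=\rho_d$ otherwise.*

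We first extract a layout from an arbitrary algorithm.

**Lemma 4.** *If $f(s)/s^d$ is unbounded and some $\rho$-competitive algorithm has a finite migration factor $\mu$, then $\rho_d\le\rho$.*

*Proof.* Let $c$ be the additive constant, and fix an integer $B\ge1$. Enumerate the configurations of volume less than $1$ as $C_1=\emptyset,C_2,\dots$, and put $N_j=\lceil B/(1-\operatorname{vol}(C_j))\rceil$.

Fix $n$. In a *round* we do the following for $j=1,\dots,n$: we insert $N_j$ copies of $C_j$ and remove them again. Let $U_n$ be the total size of the updates of a round. Before the first round we insert $\lceil B/\sigma^d\rceil$ tiny items of side $\sigma$, where $\sigma$ is chosen such that

- $(\mu U_n+1)\,\sigma^d/f(\sigma)\le1/n$, and
- for each $j\le n$, the tiny items and $N_j$ copies of $C_j$ fit into $N_j+1$ bins.

The first condition holds for arbitrarily small $\sigma$ by assumption. The second holds for all small $\sigma$, because the copies leave a free volume of at least $B+1$ in these bins.

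If we play sufficiently many rounds, one of them has migration at most $\mu U_n+1$. In this round, the tiny items that move have volume at most $1/n$. The others lie in at most $\rho(B+1)+c$ bins. Let $P_{n,i}$ be the region that they cover in the $i$-th of these bins.

Pass to a subsequence of the $n$ along which the indicator function of each $P_{n,i}$ converges weakly in $L^2$ to some $g_i\colon[0,1]^d\to[0,1]$. Let $K_i=\{g_i>0\}$ and $S=\{i:\operatorname{vol}(K_i)>0\}$. Then $\sum_{i\in S}\operatorname{vol}(K_i)\ge\sum_i\int g_i\ge B$, and the bins in $S$ are non-empty for large $n$.

Now fix $j$, and consider the moment of the chosen round at which all copies of $C_j$ are present. Along a further subsequence, each bin $i\in S$ receives a fixed multiset of these items, and their positions converge. The integral of $g_i$ over each limit cube is zero, so this multiset fits around $K_i$. There are at most $\rho(N_j+1)+c-|S|$ other non-empty bins. Hence every weighting satisfies
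$$N_jw(C_j)+\sum_{i\in S}(1-W(K_i))\le\rho(N_j+1)+c.$$
Give each $K_i$ with $i\in S$ the mass $1/\sum_{h\in S}\operatorname{vol}(K_h)\le1/B$. Multiplying the inequality by $(1-\operatorname{vol}(C_j))/B$ bounds the term in (2) by $\rho+(2\rho+c)/B$. For configurations of volume $1$, that term is at most $1$. Letting $B\to\infty$ proves the lemma. ∎

### 2.3 Small Items

We maintain small items by a reduction to one dimension.

**Lemma 5.** *Suppose that intervals with arbitrary positive lengths and costs arrive and depart. They can be kept disjoint in $[0,(1+O(\epsilon))X]$, where $X$ is their current total length, with migration factor $O(1/\epsilon)$ with respect to the costs.*

*Proof.* An interval has class $g\in\mathbb Z$ if its cost per length is in $[2^g,2^{g+1})$. Class $g$ owns the region between two points $e_{g+1}\le e_g$, so expensive classes lie to the left. Initially all these points are $0$.

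To *rebuild* class $g$, let $V_g$ be its current total length. Place its intervals consecutively, starting at $e_{g+1}+\epsilon V_g$, and set $e_g=e_{g+1}+(1+2\epsilon)V_g$. Later arrivals are appended, and departures leave gaps. Let $D_g$ be the total length of the updates in class $g$ plus the total distance travelled by $e_{g+1}$, both counted since the last rebuild. Initially $V_g=D_g=0$. At each update we go through the classes from left to right and rebuild those with $D_g>\epsilon V_g$.

While $D_g\le\epsilon V_g$, the class stays inside its region. The region has length at most $(1+3\epsilon)V_g$ and contains intervals of total length at least $(1-\epsilon)V_g$. This gives the space bound.

Let $U_g$ be the total length of all updates in class $g$ so far, and let $T_g$ be the total distance travelled by $e_g$. The formula for $e_g$ gives $T_g\le T_{g+1}+2U_g$. Therefore $U_g+T_{g+1}\le2\sum_{h\ge g}U_h$. A rebuild moves a length of at most $V_g+D_g\le2D_g/\epsilon$. The total migration is thus at most
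$$\sum_g2^{g+1}\cdot\frac2\epsilon\cdot2\sum_{h\ge g}U_h=\frac{16}\epsilon\sum_h2^hU_h,$$
and $\sum_h2^hU_h$ is at most the cost of the updates. ∎

**Lemma 6.** *Suppose that we are given a sequence of disjoint cubes of side $\delta$, called tiles. Items of side at most $\epsilon\delta$ can be maintained with migration factor $O(1/\epsilon)$ in the first $(1+O(\epsilon))X/\delta^d+O(1)$ tiles, where $X$ is their current volume.*

*Proof.* Round each side up to the nearest value $h_j=\epsilon\delta(1+\epsilon)^{-j}$ with $j\ge0$. A *layer* for $h_j$ is a box $[0,\delta]^{d-1}\times[0,h_j]$ with $k_j=\lfloor\delta/h_j\rfloor^{d-1}$ slots. The $n_j$ items of rounded side $h_j$ occupy the first $n_j$ slots of a list of $y_j$ layers. When one of them departs, the last one takes its slot. As $f$ is doubling, this adds $O(1)$ to the migration factor.

The first two layers for each $j$ are permanent. We add a layer when $n_j>y_jk_j$, and we remove the last layer when $y_j>2$ and $n_j=(y_j-2)k_j$. Each such event is preceded by at least $k_j$ updates of rounded side $h_j$ since the previous one, or since the start.

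Stack the layers along the last coordinate. The permanent layers come first and have total height at most $4\delta$. The others are maintained by Lemma 5 with length $h_j$ and cost $k_jf(h_j)$. By the preceding paragraph, the migration factor is $O(1/\epsilon)$. Since $y_j-2\le n_j/k_j$ and $k_j\ge((1-\epsilon)\delta/h_j)^{d-1}$, the stack has height at most $(1+O(\epsilon))X/\delta^{d-1}+4\delta$.

Finally, cut the last coordinate into pieces of length $(1-\epsilon)\delta$. A layer that starts in the $i$-th piece is stored in tile $i$ at the same offset. ∎

The next lemma makes room for tiles next to a given configuration. It uses the standard removal of a medium class, as in [3]. Let $\tau_0=\epsilon^{2/\epsilon+1}$.

**Lemma 7.** *Given a packing of a configuration $C$, we can discard items of volume $O(\epsilon)$ and repack the others in the bin such that the empty cells of the $\tau_0$-grid have volume at least $1-\operatorname{vol}(C)-O(\epsilon)$.*

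*Proof.* For some $j\in\{1,\dots,1/\epsilon\}$, the items with side in $(\epsilon^{2j+2},\epsilon^{2j}]$ have volume at most $\epsilon$. Discard them and keep the larger items in place. In the grid of side $\epsilon^{2j+1}$, a larger item of side $s$ overlaps cells of total volume at most $(1+2\epsilon)^ds^d$.

Use the other cells as tiles for the smaller items. By Lemma 6, the volume of the required tiles exceeds that of these items by $O(\epsilon)$. If there are too few cells, the missing volume is therefore $O(\epsilon)$, and we discard the items concerned. Subdivide the unused cells into cells of side $\tau_0$. ∎

We also need to replace the sets of a layout by unions of tiles.

**Lemma 8.** *For every layout there are a unit fraction $\delta$ and unions $Q_i$ of cells of the $\delta$-grid with $(1-O(\epsilon))\operatorname{vol}(K_i)\le\operatorname{vol}(Q_i)\le\operatorname{vol}(K_i)$ and the following property. Every configuration that fits around $K_i$ fits around $Q_i$ after discarding items of volume at most $\epsilon$.*

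*Proof.* In a dyadic grid of side $\kappa$, call a cell *good* for $i$ if $K_i$ covers more than a $1-\epsilon^d$ fraction of it. By the Lebesgue density theorem, we can choose $\kappa$ such that, for every $i$, the good cells have volume at least $(1-\epsilon)\operatorname{vol}(K_i)$. Put $\delta=\epsilon\kappa$. Obtain $Q_i$ by removing a margin of width $\delta$ from each good cell. The volume bounds follow, as $(1-2\epsilon)^d\le1-\epsilon^d$.

Consider a packing around $K_i$ and an item that overlaps $Q_i$ in some good cell. If its side were at least $\delta$, it would cover a volume of at least $\epsilon^d\kappa^d$ of this cell, which is impossible. So its side is smaller than $\delta$, and it lies inside the cell. All such items together fill at most an $\epsilon^d$ fraction of the good cells. ∎

### 2.4 Combining the Algorithms

We divide the items into *large*, *heavy* and *light* ones.

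- *Bounded case.* If $f(s)/s^d$ is bounded, put $\rho=1$, $\tau=\tau_0$ and $\eta=\epsilon\tau$. Items of side greater than $\eta$ are large, and all others are light.
- *Unbounded case.* Fix a layout with ratio $\rho\le\rho_d+\epsilon$ and apply Lemma 8. Put $\eta=\epsilon\delta$, $\tau=\epsilon\eta$ and $\theta=\frac12\inf_{s\ge\epsilon\tau}f(s)/s^d$. Items of side greater than $\eta$ are large, items with $f(s)\le\theta s^d$ are light, and the rest are heavy.

In both cases, light items have side at most $\epsilon\tau$. The size per volume is bounded from above on large and light items, and bounded away from zero on large and heavy items.

Heavy items are stored in a fixed infinite sequence of *blocks*. Let $Z$ be the number of types divided by $\epsilon$. A block has $b_i=\lceil m_iZ\rceil$ bins of type $i$, and the cells of $Q_i$ are the tiles of such a bin. As $\sum_i(b_i-m_iZ)\le\epsilon Z$, the tiles of a block have volume $Y=(1\pm O(\epsilon))Z$. We number the tiles block by block and apply Lemma 6. Heavy items of volume $B$ then lie in the first
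$$n(B)=\big\lceil((1+c_1\epsilon)B+c_1)/Y\big\rceil$$
blocks, for a constant $c_1=O(1)$. In the bounded case there are no blocks.

**Lemma 9.** *Let $L$ be a set of large items and $H$ a set of heavy items, and put $B=\operatorname{vol}(H)$ and $V=\operatorname{vol}(L\cup H)$. In polynomial time, we can pack $L$ into $N$ bins that include the first $n(B)$ blocks, without overlapping their tiles. We can also find $J$ disjoint cubes of side $\tau$ in these bins that overlap neither $L$ nor the tiles, such that*
$$N\le(\rho+O(\epsilon))\operatorname{opt}(L\cup H)+O_\epsilon(1),\tag{3}$$
$$N\le(1+O(\epsilon))V+J\tau^d+O_\epsilon(1).\tag{4}$$

*Proof.* In the bounded case, pack $L$ by (F2). This takes $O(V)+O_\epsilon(1)$ bins by (F1). Apply Lemma 7 to each bin, and pack the discarded items by (F1) into $O(\epsilon)V+O_\epsilon(1)$ further bins. Both inequalities follow.

In the unbounded case, we begin with linear grouping [9]. Sort $L$ by non-increasing side and form groups of $\lceil\epsilon\eta^d|L|\rceil\le\epsilon V+1$ items. Each item of the first group gets its own bin. Round every other item up to the largest side in its group. The resulting set $L'$ has $O_\epsilon(1)$ different sides, and its items can be matched to distinct items of $L$ that are at least as large.

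Call a multiset of these sides *$i$-admissible* if it fits around $Q_i$ after discarding volume at most $\epsilon$. Such a multiset has $O_\epsilon(1)$ items. We can therefore list all admissible multisets and all configurations of these sides. To test one, guess a separating direction for each pair of cubes and solve a linear system.

Write $n=n(B)$. Consider the linear program that covers $L'$ fractionally by at most $nb_i$ $i$-admissible multisets for each $i$ and by as few additional configurations as possible. By duality, its value is
$$w(L')-\sum_inb_iy_i$$
for some $w,y\ge0$ with $w(C)\le1$ for all configurations and $w(C)\le y_i$ for all $i$-admissible $C$. Extended by zero to the other sides, $w$ is a weighting. Lemma 8 gives $y_i\ge W(K_i)$.

Round a basic optimal solution down, and give each of the $O_\epsilon(1)$ uncovered items its own bin. The discarded items have volume at most $\epsilon n\sum_ib_i=O(\epsilon)B+O_\epsilon(1)$, since $m\le\rho\le3$. Pack them by (F1). Up to an additive term $O(\epsilon)V+O_\epsilon(1)$, the number of bins is at most
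$$w(L')+\sum_inb_i(1-W(K_i))\le w(L')+nZ(\ell(w)+\epsilon).$$
Up to another such term, this is at most $w(L')+B\ell(w)$.

An optimal packing of $L\cup H$ yields a partition of $L'$ into $\operatorname{opt}(L\cup H)$ configurations $C_j$, possibly empty, with $\sum_j(1-\operatorname{vol}(C_j))\ge B$. Summing the bound (2) over them gives $w(L')+B\ell(w)\le\rho\operatorname{opt}(L\cup H)$. This proves (3).

For (4), take all cells of the $\tau$-grid that overlap neither $L$ nor a tile. The other cells have volume at most $(1+2\epsilon)^d\operatorname{vol}(L)+nY$. ∎

We use phases as in [5], except that light items do not count towards the end of a phase. Light items are maintained by a second copy of Lemma 6, with tiles of side $\tau$. These *light tiles* have fixed *home* positions, which fill a separate sequence of bins in order.

> **Algorithm.** At the start of a phase, let $V$ be the volume of the large and heavy items.
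>
> 1. Repack the large items by Lemma 9. If $V<1$, replace $J$ by $0$.
> 2. Put the first $J$ light tiles into the cubes found by Lemma 9. All other light tiles are at home.
> 3. Handle heavy and light updates by Lemma 6. Pack arriving large items into new bins by (F1). Do not reuse the space of departed large items.
> 4. Start a new phase once the large and heavy updates of this phase have volume $D>\epsilon V$.

Inequality (4) remains valid if $V<1$, because then $N=O_\epsilon(1)$.

*Proof of Theorem 3.* By Lemma 4, it suffices to analyze this algorithm.

*Migration factor.* The two copies of Lemma 6 contribute $O(1/\epsilon)$. Consider the end of a phase, and let $V'$ and $J'$ be the values for the next phase. We have $V,V'\le2D/\epsilon$. We move large items of volume at most $V'$ and light items of volume at most $\max(J,J')\tau^d$. The latter is $O_\epsilon(V+V')$, as $J=0$ if $V<1$ and $J\tau^d\le N=O_\epsilon(V)$ otherwise. The moved items thus have size $O_\epsilon(D)$. The updates of the phase have size $\Omega_\epsilon(D)$, so the migration factor is finite.

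*Competitiveness.* Let $t$ be a time in a phase that started with the sets $L$ and $H$, and let $X$ be the current volume of the light items. Then
$$\operatorname{opt}(I_t)\ge(1-\epsilon)V+X,\qquad\operatorname{opt}(L\cup H)\le\operatorname{opt}(I_t)+O(\epsilon)V+O(1).$$
The second bound follows by applying (F1) to the departed items. The heavy items lie in the first $n(B+\epsilon V)$ blocks. Apart from home bins, we therefore use at most $N+O(\epsilon)V+O_\epsilon(1)$ bins.

If no home bin is in use, (3) bounds the total by $(\rho+O(\epsilon))\operatorname{opt}(I_t)+O_\epsilon(1)$. Otherwise, at most $(1+O(\epsilon))X-J\tau^d+O(1)$ home bins are in use. Then (4) bounds the total by
$$(1+O(\epsilon))(V+X)+O_\epsilon(1)\le(1+O(\epsilon))\operatorname{opt}(I_t)+O_\epsilon(1).\qquad∎$$

## 3 Square Packing

To determine $\rho_2$, we need three things:

1. a lower bound on the ratio of every layout;
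2. a candidate layout;
3. a bound on (2) for this candidate.

The first two work in every dimension and extend the one-dimensional profile of [2, 8]. Write $\alpha=\alpha_d$ and $\gamma=\alpha-1$, and let
$$G(u)=\frac{1-\alpha u}{1-u}=\alpha-\frac\gamma{1-u}.$$

**Lemma 10.** *For every $d$ we have $\rho_d\ge\alpha_d$.*

*Proof.* Take a layout with ratio $\rho$ and total mass $m\le\rho$. Let $u_i$ be the volume of the largest cube, of real side, that fits around $K_i$. Let $M(z)$ be the total mass of the types with $u_i\le z$. We have
$$M(z)\le\frac{\rho-1}{1-z}\qquad\text{for }2^{-d}\le z<1.\tag{5}$$
Indeed, take a side $x$ with $x^d>z$. Give it weight $1$ and all other sides weight $0$. This is a weighting with loss at least $M(z)$. Apply (2) to a single item of side $x$, and let $x^d$ tend to $z$.

Let $\Phi(u)=1$ for $u\le2^{-d}$, and $\Phi(u)=1-\min(u,1/\alpha)$ otherwise. Then $\Phi(u_i)\ge1-u_i\ge\operatorname{vol}(K_i)$, and so
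$$1\le\sum_im_i\Phi(u_i)=\frac\gamma\alpha\,m+2^{-d}M(2^{-d})+\int_{2^{-d}}^{1/\alpha}M(z)\,dz.\tag{6}$$
By (1), the right side equals $1$ for $m=\alpha$ and $M(z)=\gamma/(1-z)$. If $\rho<\alpha$, it would be smaller than $1$. ∎

Our candidate is the layout that makes these inequalities tight. Let $K(u)$ be the bin minus a corner cube of volume $u$, which we call a *hole*. Let $\nu$ be the measure on $[2^{-d},1/\alpha]$ with density $\gamma/(1-u)^2$. Take the full bin with mass $\gamma/q$, and the sets $K(u)$ according to $\nu$. The holes of volume at least $u$ have mass $G(u)$. The total mass is $\alpha$, and the total volume of the sets is $1$ by (1).

With $\Omega=\int W(K(u))\,d\nu(u)$, the loss is $\alpha-\Omega$. So the ratio is at most $\alpha$ provided that
$$w(C)\le\alpha v+(1-v)\Omega\tag{7}$$
for every weighting $w$ and every configuration $C$ of volume $v$.

To obtain a finite layout, round the sides of the holes up to multiples of $\epsilon$. This does not decrease $\Omega$. Scaling the masses by $1+O(\epsilon)$ restores total volume $1$. Hence (7) yields layouts of ratio $\alpha+O(\epsilon)$ whose sets are unions of cells of the $\epsilon$-grid.

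The difficulty in (7) is that $C$ need not fit into a square hole of area $v$. We fill such holes with copies of a single item of $C$ that has a high weight per area.

**Lemma 11.** *Inequality (7) holds for $d=2$.*

*Proof.* Evaluating (1) gives $0.45<\gamma<0.452$. The function $P(u)=uG(u)$ has derivative $\alpha-\gamma/(1-u)^2$. It is therefore concave, and it decreases for $u\ge4/9$ because $56\gamma>25$. As $w(C)\le1$, we may assume $0<v<1/\alpha$.

*Case 1: all sides in $C$ are at most $1/2$.* Write $w(C)=Dv$. Some side $s$ in $C$ has $w(s)\ge Ds^2$. The $k\times k$ grid of such squares with $k=\lfloor1/s\rfloor\ge2$ has area $c>4/9$. Put $z=\max(v,c)$. Both $C$ and the grid are configurations, so $Dz\le1$.

If $\alpha z\ge1$, then $Dv\le\alpha v$ and we are done. Otherwise, the grid fits into all holes of area at least $c$, and so $\Omega\ge DP(c)\ge DP(z)$. Using $(1-v)/v\ge(1-z)/z$, we obtain
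$$\alpha v+(1-v)\Omega\ge Dv\big(\alpha z+(1-z)G(z)\big)=Dv.$$

*Case 2: $C$ contains a big square of side $x>1/2$.* Let $u=x^2$ and $w_0=w(x)$. Let the other items have area $a=v-u$ and weight $Da$. The big square fits into all holes of area at least $v$, so
$$(1-v)\Omega\ge(1-\alpha v)w_0.\tag{8}$$
This settles the case $a=0$. If $a>0$, some other item has a side $s\le1-x$ with $w(s)\ge Ds^2$.

Let $k=\lfloor1/s\rfloor\ge2$ and $j=\lfloor(1-x)/s\rfloor\ge1$. Put the big square into one corner of a bin, and anchor a $k\times k$ grid of squares of side $s$ at the opposite corner. The outer $j$ rows and $j$ columns avoid the big square. They have area $c=j(2k-j)s^2\ge3s^2$.

Put $z=u+\max(a,c)\ge v$. Then $w_0+D(z-u)\le1$. Moreover $v(z-u)-az=u(z-v)\ge0$. Hence
$$\alpha v\ge\alpha vw_0+\alpha zDa.$$
With $r=1-\alpha z$, it remains to show
$$(1-v)\Omega\ge(1-\alpha v)w_0+rDa.\tag{9}$$
For $r\le0$ this follows from (8), so assume $r>0$.

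**Claim.** *We have $z\ge9/16$. Some square grid of squares of side $s$ has an area $g\in[1/4,5/8]$ with $r\le0.6g$.*

*Proof of the claim.* If $k=2$, then $z\ge1/4+3s^2>7/12$. If $k\ge3$, put $y=1-x<1/2$. We have $ks\ge3/4$ and $y/2\le js\le1/2$, so
$$z\ge(1-y)^2+\frac y2\Big(\frac32-\frac y2\Big)=1-\frac54y+\frac34y^2\ge\frac9{16}.$$
In both cases $r<0.185$.

Let $i$ be maximal with $g=(is)^2\le5/8$. Since $1/4+3s^2\le z<0.69$, we have $i\ge2$. Maximality gives $g>\frac58\big(\frac i{i+1}\big)^2\ge\frac5{18}$. If $i\ge3$ or $s>1/3$, then $g>0.35$, and hence $r\le0.6g$. Otherwise $i=2$ and $k\ge3$. Then $c\ge5s^2=5g/4$, so $z>0.597$ and $r<0.135<0.6g$. ∎

We now distribute the holes under the measure $(1-v)\nu$. Put $\lambda=ar/g$. We check that the holes that can take the grid of the claim have mass at least $\lambda$.

For $z\ge9/16$, the derivative of $(z-1/4)G(z)$ is $G(z)-\gamma(z-1/4)/(1-z)^2<0.43-0.73$. This function is therefore at most its value at $9/16$, which is below $0.14$. Since $a\le z-1/4$ and $r=(1-z)G(z)\le(1-v)G(z)$, we get $ar\le0.14(1-v)$. By concavity, $P(g)\ge\min(P(1/4),P(5/8))>0.15$. Thus $\lambda\le(1-v)G(g)$, as required.

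Put the grid into such holes of total mass $\lambda$. They contribute at least $\lambda Dg=rDa$ to $(1-v)\Omega$. The holes that can take the big square have mass
$$(1-v)G(u)=1-\alpha v+\frac{\gamma a}{1-u}\ge1-\alpha v+0.6a\ge1-\alpha v+\lambda.$$
At least $1-\alpha v$ of this mass is still unused, and it contributes at least $(1-\alpha v)w_0$. This proves (9). ∎

Lemmas 10 and 11 give $\rho_2=\alpha_2$. For the rounded layout we can skip Lemma 8 and take $Q_i=K_i$ and $\delta=\epsilon$, so that $\eta=\epsilon^2$. If $f(s)=s^p$ with $p\in\{0,1\}$, every item has size per area at least $1$, and no item is light. Large items have size per area at most $\eta^{p-2}$. The proof of Theorem 3 then gives migration factor $O(\eta^{p-2}/\epsilon)$, and we obtain the following.

**Theorem 12.** *Dynamic Square Packing has a polynomial-time $(\alpha_2+\epsilon)$-competitive algorithm for every fixed $\epsilon>0$. Its amortized migration factor is $O(\epsilon^{-3})$ if the size is the side length, and $O(\epsilon^{-5})$ if all sizes are $1$. In both settings, no deterministic algorithm with a finite migration factor has a ratio below $\alpha_2\approx1.4519$.*

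For comparison, the best ratio is $1$ if the size is the area [5], and it exceeds $1.75$ without migration [1].

## 4 $d$-Dimensional Hypercube Packing

From dimension three on, the bound of Lemma 10 cannot be attained. A layout that came close to it would need almost cubic holes, and these are poor containers for a mixture of two side lengths.

**Theorem 13.** *For every $d\ge3$ we have $\rho_d>\alpha_d$.*

*Proof.* Suppose that the ratios of a sequence of layouts tend to $\alpha$. We use the notation of Lemma 10. By (5), the right side of (6) is at most $1+o(1)$, so all estimates used there are asymptotically tight. This has three consequences.

- The total mass $m$ tends to $\alpha$.
- We have $M(z)\to\gamma/(1-z)$ for all $z\in[2^{-d},1/\alpha)$. For $z=2^{-d}$ this is a separate term of (6). For the other $z$ it follows from convergence in $L^1$ and the monotonicity of $M$. So the mass of the types with $u_i>z$ tends to $G(z)$.
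- We have $\sum_im_i(\Phi(u_i)-\operatorname{vol}(K_i))\to0$.

Fix a small rational $\zeta>0$. Call type $i$ *tight* if $\Phi(u_i)-\operatorname{vol}(K_i)<\zeta3^{-d}$. The other types have total mass $o(1)$.

Let $C$ consist of one cube of side $1/2+\zeta$ and $2^d-1$ cubes of side $1/3+\zeta$, one in each corner of the bin. Let $v$ be its volume. With $\varphi=2-2^{-d}$, give these two sides the weights $1/\varphi$ and $2^{-d}/\varphi$, and all other sides weight $0$. A bin holds at most $2^d$ cubes of side greater than $1/3$, and at most one of side greater than $1/2$. So this is a weighting, and $w(C)=1$.

Put $z=(5/6-\zeta)^d\in(2^{-d},1/\alpha)$, and consider a tight type $i$.

- If $u_i\le2^{-d}$, the complement of $K_i$ has volume less than $3^{-d}$. Hence $W(K_i)=0$.
- If $2^{-d}<u_i\le z$, then cubes of both sides cannot fit around $K_i$ together, and hence $W(K_i)\le1/\varphi$. Indeed, two such cubes would have non-overlapping projections on some axis, of total length greater than $5/6$. At least $\zeta$ of this length would lie outside the projection of a largest cube that fits around $K_i$. The complement of $K_i$ would have volume at least $u_i+\zeta3^{1-d}$, contradicting tightness.

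Write $\psi(u)=u/(1-u)$, so that $G=1-\gamma\psi$. As $G(2^{-d})\le1$, we obtain
$$\ell(w)\ge\alpha-G(z)-\frac{1-G(z)}\varphi-o(1)=\gamma+\gamma\Big(1-\frac1\varphi\Big)\psi(z)-o(1).$$
On the other hand, (2) gives $\ell(w)\le\gamma/(1-v)+o(1)=\gamma+\gamma\psi(v)+o(1)$. We have $1-1/\varphi\ge7/15$. Passing to the limit and then letting $\zeta\to0$ yields
$$\tfrac7{15}\,\psi(z)\le\psi(v)\qquad\text{for }z=(5/6)^d,\quad v=2^{-d}+(2^d-1)3^{-d}.$$

For $d=3$ this reads $25/39\le83/133$, which is false. For $d=4$ the left side exceeds $0.43$, while the right side is below $1/3$. For $d\ge5$ we have $v/z\le(3/5)^d+(4/5)^d<0.41$, and hence $\psi(v)<0.41\,\psi(z)$. Each case is a contradiction. ∎

### 4.1 Free Rearrangement Inside a Bin

We finally consider the variant in which an item migrates only if it changes its bin.

**Theorem 14.** *Let $d\ge1$, let $f$ be doubling, and let moves inside a bin be free. The infimum of the ratios of deterministic algorithms with a finite amortized migration factor is $1$ if $f(s)/s^d$ is bounded, and $\alpha_d$ otherwise.*

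*Proof.* The bounded case follows from Theorem 3. For the unbounded case we change one definition: a configuration $C$ now *fits around* $K$ if $\operatorname{vol}(C)\le1-\operatorname{vol}(K)$.

*Lower bound.* In the proof of Lemma 4, consider the volume of the tiny items that stay in bin $i$ throughout the chosen round. Pass to a subsequence along which these volumes converge, and let $K_i$ be any set whose volume is the limit. A fixed multiset that shares bin $i$ with these items along a subsequence fits around $K_i$ in the new sense. The rest of that proof is unchanged. The proof of Lemma 10 applies with $u_i=1-\operatorname{vol}(K_i)$ and gives the lower bound $\alpha_d$.

*Algorithm.* Take a layout of ratio $\rho\le3$ in the new sense. In place of Lemma 8, put $\delta=\tau_0$ and give each bin of type $i$
$$\max\{0,\lfloor(\operatorname{vol}(K_i)-c_2\epsilon)/\delta^d\rfloor\}$$
tiles, where $c_2\epsilon$ is the loss of empty volume in Lemma 7. The tiles of a block still have volume $(1\pm O(\epsilon))Z$.

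In Lemma 9, call a configuration $i$-admissible if it fits around $K_i$. After rounding the linear program, apply Lemma 7 to each bin of the first $n(B)$ blocks. This discards volume $O(\epsilon)$ per bin and leaves enough empty cells for the tiles of that bin. We move the tiles there at no cost. The remaining analysis is unchanged and gives ratio $\rho+O(\epsilon)$.

*Layout.* It remains to prove (7) in the new sense. It is trivial for $v=0$ and for $v\ge1/\alpha$. For $2^{-d}\le v<1/\alpha$, the configuration fits around $K(u)$ for all $u\ge v$. Hence $(1-v)\Omega\ge(1-\alpha v)w(C)$, which gives (7) as $w(C)\le1$.

For $0<v<2^{-d}$, take $j=\lceil2^{-d}/v\rceil$ copies of $C$. Their volume lies in $[2^{-d},2^{1-d}]$, so they form a configuration by (F3). The previous cases give $jw(C)\le\alpha jv+(1-jv)\Omega$. Dividing by $j$ gives (7). ∎

For $d=1$, the two meanings of fitting around $K(u)$ coincide. The last part of the proof and Lemma 10 therefore also give $\rho_1=\alpha_1$, the constant of [2, 8]. This completes the proof of Theorem 1.
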